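# A short proof of the linear reformulation for the order statistic uncertainty set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang & Gupta (2023) showed that a robust linear model with the order statistic uncertainty set is equivalent to a compact linear program. Their proof rests on integrality of the assignment polytope and on linear programming duality. We give a short proof that uses neither, and that needs no matching theorem or shortest paths. We raise the entries of a weight matrix as far as the robust constraint allows. One exchange of two edges then shows that the dual variables can be read from the first row and column. As in the original model, the distribution functions are continuous and the quantile levels are nondecreasing. Where a distribution function is flat at a chosen level, the quantile must be taken at the right endpoint. We also give a short, complete proof of their feasibility guarantee for independent, continuous and symmetric coefficients.

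*Keywords:* Robust optimization; Order statistics; Assignment problem; Egerváry's theorem

## 1. Introduction

A robust constraint must hold for every scenario in an uncertainty set, so it usually has to be rewritten before a solver can handle it. For the order statistic uncertainty set of Zhang & Gupta (2023), a constraint with $n$ uncertain coefficients amounts to $n!$ inequalities. Their main result, Theorem 2.4, replaces these by $O(n^2)$ linear inequalities. Their other theorem, Theorem 4.2, bounds the probability that a robust solution is feasible. In this paper, we prove both from first principles.

### 1.1. The robust optimization model

Let $I$ be a finite set of constraints. Constraint $i$ involves the variables in a nonempty finite set $J_i$, with nominal coefficients $a_{ij}$ and maximum deviations $\hat a_{ij}\ge 0$. Given uncertainty sets $\mathcal U_i\subseteq[0,1]^{J_i}$, the model is

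$$
\begin{aligned}
\max_{\mathbf x}\quad & \mathbf c'\mathbf x\\
\text{s.t.}\quad & \sum_{j\in J_i}a_{ij}x_j+\max_{\mathbf z\in\mathcal U_i}\sum_{j\in J_i}\hat a_{ij}|x_j|z_j\le b_i,\quad \forall i\in I,\\
&\underline{\mathbf x}\le \mathbf x\le\overline{\mathbf x}.
\end{aligned}\tag{1}
$$

When we discuss a single constraint, we omit $i$, take $J=\{1,\dots,n\}$, and write $t=b-\sum_j a_jx_j$ for the nominal slack.

### 1.2. Existing proofs

The substance of the reformulation is the min–max theorem of Egerváry (1931) for the assignment problem. Citing that theorem would conceal the work, so the relevant comparison is with its proofs. There are three standard ones.

*Polyhedral duality.* One shows that the assignment polytope has integer vertices and applies strong duality. Zhang & Gupta (2023) take this route, following the scheme of Bertsimas & Sim (2004), after two propositions on the optimal solutions of the inner problem.

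*Improving a cover.* One applies Kőnig's matching theorem to the tight edges of a dual solution, and improves that solution if they contain no perfect matching. This is Egerváry's argument and the basis of the method of Kuhn (1955).

*Shortest paths.* One fixes an optimal assignment, builds a digraph of reassignment costs, and proves that it has no negative cycle. Shortest-walk distances are then finite and yield the dual variables. This classical argument is the simplest earlier proof that we know. Li & Lin (2019, Section 4) give a self-contained account.

### 1.3. Our contribution

Our results are the following.

1. We prove the reformulation for continuous distribution functions and nondecreasing levels, with the quantile convention of Section 2.1. The only graph-theoretic fact used is that a bipartite multigraph with all degrees equal to two splits into two perfect matchings. Compared with the shortest-path proof, there is no reference assignment, no auxiliary digraph, and no second optimization problem whose finiteness must be established. The dual variables come directly from the entries of a matrix.

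2. We prove the probabilistic guarantee for independent, continuous and symmetric coefficients, for every fixed robust feasible solution. The proof needs neither the assignment problem nor conditioning on permutations, and it includes the determinant formula that Zhang & Gupta quote from Steck (1971).

The theorems themselves are due to the authors named above. We are not aware of an earlier appearance of our proof of Egerváry's theorem, but its ingredients have precedents. Saturating a graph and then superposing two matchings is the strategy of Lovász (1975) for Tutte's theorem. Showing that an extremal object is linear recalls the proof of the Hahn–Banach theorem by minimal sublinear functionals. The splitting fact is the easiest case of Kőnig's edge-coloring theorem. Matrices whose admissible diagonals all have the same sum are studied by Hedrick (1976) and by Brualdi & Dahl (2021), who derive an additive form by linear programming duality. Our argument starts from only one maximal diagonal through each entry.

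The second item is a streamlining of known ideas. The symmetry step comes from Zhang & Gupta (2023, Appendix H). The determinant is obtained by MacMahon's inclusion–exclusion over descents (see Stanley, 2012, Section 2.2), and simple proofs of Steck's formula go back to Pitman (1972).

Section 2 treats the reformulation, Section 3 treats the probabilistic guarantee, and Section 4 concludes. The proofs are in the appendices.

## 2. The order statistic uncertainty set

In this section, we describe the uncertainty set as a union of boxes and then derive the linear model.

### 2.1. Order statistics and boxes

Let $F_1,\dots,F_n$ be continuous distribution functions of random variables with values in $[0,1]$. Fix levels

$$0\le Q_1\le\dots\le Q_n\le 1 .$$

Zhang & Gupta choose the $Q_k$ as Beta quantiles and assume this ordering; we use only the ordering. For $\mathbf z\in[0,1]^n$, let $u_{(1)}\le\dots\le u_{(n)}$ be the numbers $F_j(z_j)$ in sorted order. The uncertainty set is

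$$\mathcal U^{OS}=\{\mathbf z\in[0,1]^n:\ u_{(k)}\le Q_k,\ k=1,\dots,n\}.$$

Define the quantiles by

$$q_{jk}=\max\{z\in[0,1]:F_j(z)\le Q_k\}.\tag{2}$$

These are the quantiles of Zhang & Gupta whenever $F_j$ takes the value $Q_k$ at a single point of $[0,1]$, as it does if $F_j$ is strictly increasing there. Section 3.2 covers the remaining case under their convention as well.

**Proposition 2.1.** *With $\pi$ ranging over the permutations of $\{1,\dots,n\}$,*

$$\mathcal U^{OS}=\bigcup_\pi\ \prod_{j=1}^n\,[0,q_{j,\pi(j)}].\tag{3}$$

Since $\hat a_j|x_j|\ge0$, the worst point of each box is its upper corner. The robust constraint is therefore equivalent to

$$\sum_j \hat a_j|x_j|\,q_{j,\pi(j)}\le t\quad\text{for every }\pi.\tag{4}$$

### 2.2. The linear formulation

The following proposition supplies the variables that compress (4).

**Proposition 2.2** (Egerváry, 1931). *Let $(w_{jk})$ be a real $n\times n$ matrix with $\sum_j w_{j,\pi(j)}\le t$ for every permutation $\pi$. Then there are real numbers $\theta_j,\phi_k$ such that*

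$$\theta_j+\phi_k\ge w_{jk}\quad\forall j,k,\qquad \sum_j\theta_j+\sum_k\phi_k=t.$$

The idea is that raising an entry only makes the conclusion stronger, so we may raise all entries until the hypothesis stops us. The resulting matrix always has the form $(\theta_j+\phi_k)$. For example, with $t=8$, raising the entries in reading order gives

$$\begin{pmatrix}0&1&2\\0&2&4\\0&3&6\end{pmatrix}\longrightarrow\begin{pmatrix}0&2&5\\0&2&5\\1&3&6\end{pmatrix},\qquad \boldsymbol\theta=(0,0,1),\quad\boldsymbol\phi=(0,2,5).$$

We now restore the index $i$. Each constraint may have its own distribution functions and levels, and $k$ ranges over $1,\dots,|J_i|$.

**Theorem 2.3** (Zhang & Gupta, 2023, Theorem 2.4). *Let each $\mathcal U_i$ be an order statistic uncertainty set with continuous distribution functions and nondecreasing levels, and let $q_{ijk}$ be given by (2). Then $\mathbf x$ is feasible for Model (1) if and only if it extends to a feasible solution of the linear program*

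$$
\begin{aligned}
\max_{\mathbf x,\mathbf y,\boldsymbol\theta,\boldsymbol\phi}\quad&\mathbf c'\mathbf x&&&&\text{(5a)}\\
\text{s.t.}\quad&\sum_{j\in J_i}a_{ij}x_j+\sum_{j\in J_i}\theta_{ij}+\sum_{k}\phi_{ik}\le b_i,&&\forall i,&&\text{(5b)}\\
&\theta_{ij}+\phi_{ik}\ge\hat a_{ij}q_{ijk}y_j,&&\forall i,\ j\in J_i,\ k,&&\text{(5c)}\\
&-\mathbf y\le\mathbf x\le\mathbf y,\quad\mathbf y\ge\mathbf 0,\quad\underline{\mathbf x}\le\mathbf x\le\overline{\mathbf x}.&&&&\text{(5d)}
\end{aligned}
$$

*In particular, the two models have the same optimal value and the same optimal vectors $\mathbf x$.*

## 3. Further analysis

We next turn to the probabilistic guarantee, and then to the choice of quantile for distribution functions with flat parts.

### 3.1. Probability of constraint feasibility

Consider one constraint. With the convention $0^0=1$, let $\Delta$ be the $n\times n$ matrix

$$\Delta_{rs}=\begin{cases}Q_r^{\,s-r+1}/(s-r+1)!,& s\ge r-1,\\ 0,& s<r-1.\end{cases}$$

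**Theorem 3.1** (Zhang & Gupta, 2023, Theorem 4.2). *Let $A_1,\dots,A_n$ be independent and continuous, with $A_j$ distributed symmetrically on $[a_j-\hat a_j,a_j+\hat a_j]$, where $\hat a_j>0$. Build $\mathcal U^{OS}$ from nondecreasing levels and the distribution functions $F_j$ of $Z_j=|A_j-a_j|/\hat a_j$. Then every fixed $\mathbf x$ satisfying the robust constraint, and in particular every optimal solution of Model (1), satisfies*

$$\operatorname{Prob}\Big(\sum_jA_jx_j\le b\Big)\ge\frac12+\frac12\,n!\det\Delta .$$

The quantity $n!\det\Delta$ is the probability of the uncertainty set. Inside that set the constraint holds, and outside it symmetry protects at least half of the probability.

### 3.2. Flat distribution functions

The set $\{z\in[0,1]:F_j(z)=Q_k\}$ is an interval $[q^-_{jk},q_{jk}]$. Zhang & Gupta define the quantile as its left endpoint. If the interval is nondegenerate, that choice can break the equivalence with Model (1).

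For example, let $n=1$ and $Q_1=1/2$, and let $F_1$ equal $1/2$ exactly on $[1/3,2/3]$. Take $a_1=\hat a_1=b=1$ and maximize $x\in[0,1]$. Model (1) has value $3/5$, while Model (5) with the left endpoint has value $3/4$. Convention (2) is therefore a necessary correction in this case.

Both theorems do hold with left endpoints if $\mathcal U^{OS}$ is replaced by the union $\mathcal U^-$ of the boxes in (3) formed from $q^-$. The proof of Theorem 2.3 uses only the box description and the nonnegativity of the quantiles. The proof of Theorem 3.1 uses only that the set contains $\mathbf 0$ and has probability $n!\det\Delta$. The set $\mathcal U^-$ has the same probability as $\mathcal U^{OS}$, because each event $\{q^-_{jk}<Z_j\le q_{jk}\}$ has probability zero.

## 4. Conclusion

The linear reformulation of the order statistic model follows from one observation: a matrix that is maximal subject to a common upper bound on its assignment weights is a sum of row terms and column terms. This observation takes a single exchange argument to prove. It shortens the proof of the reformulation, although it does not offer a faster way to solve assignment problems.

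## Appendix A. Proof of Proposition 2.1

By (2), a point $\mathbf z\in[0,1]^n$ lies in the box of $\pi$ exactly when $F_j(z_j)\le Q_{\pi(j)}$ for all $j$. If $\mathbf z\in\mathcal U^{OS}$, this holds with $\pi(j)$ the rank of $F_j(z_j)$, ties being broken arbitrarily. Conversely, if it holds for some $\pi$, then the $k$ indices with $\pi(j)\le k$ all have $F_j(z_j)\le Q_k$. Hence $u_{(k)}\le Q_k$ for every $k$. □

## Appendix B. Proof of Proposition 2.2

Regard the entries as edge weights of the complete bipartite graph on rows and columns. Take the edges one at a time, and raise the weight of each until the heaviest perfect matching through it has weight $t$. No perfect matching ever exceeds $t$, so one that reaches $t$ stays there. For the final weights $v_{jk}\ge w_{jk}$, every edge thus lies in a perfect matching of weight $t$.

Given edges $(j,k)$ and $(l,m)$, take such a matching through each. Superpose the two matchings, keeping repeated edges, and replace the two given edges by $(j,m)$ and $(l,k)$. Every vertex still has degree two. The resulting bipartite multigraph therefore consists of even cycles, possibly of length two, and taking alternate edges splits it into two perfect matchings. Each weighs at most $t$, so

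$$2t-v_{jk}-v_{lm}+v_{jm}+v_{lk}\le 2t .$$

Interchanging $k$ and $m$ gives the reverse inequality. Hence $v_{jk}+v_{lm}=v_{jm}+v_{lk}$ for all $j,k,l,m$.

Setting $l=m=1$ gives $v_{jk}=\theta_j+\phi_k$, where $\theta_j=v_{j1}-v_{11}$ and $\phi_k=v_{1k}$. Summing along a perfect matching of weight $t$ gives $\sum_j\theta_j+\sum_k\phi_k=t$. □

## Appendix C. Proof of Theorem 2.3

Suppose $\mathbf x$ is feasible for (1), and put $y_j=|x_j|$. For each constraint, (4) allows us to apply Proposition 2.2 to $w_{jk}=\hat a_jq_{jk}y_j$. The resulting $\boldsymbol\theta,\boldsymbol\phi$ satisfy (5b) and (5c).

Conversely, suppose (5b)–(5d) hold. For each constraint and each permutation $\pi$,

$$\sum_j\hat a_j|x_j|q_{j,\pi(j)}\le\sum_j\hat a_jy_jq_{j,\pi(j)}\le\sum_j(\theta_j+\phi_{\pi(j)})\le t,$$

which is (4). The two models have the same objective and the same bounds on $\mathbf x$. □

## Appendix D. Proof of Theorem 3.1

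Let $S=\sum_j(A_j-a_j)x_j$, so that the constraint is violated exactly when $S>t$. We have $t\ge0$ because $\mathbf 0\in\mathcal U^{OS}$. If $\mathbf Z\in\mathcal U^{OS}$, then $|S|\le\sum_j\hat a_j|x_j|Z_j\le t$. By independence and symmetry, $S$ and $-S$ have the same distribution. Therefore

$$2\operatorname{Prob}(S>t)=\operatorname{Prob}(|S|>t)\le1-\operatorname{Prob}(\mathbf Z\in\mathcal U^{OS}).$$

It remains to show that the last probability is $n!\det\Delta$. The variables $F_j(Z_j)$ are independent and uniform on $[0,1]$, so this probability is $n!\,V$, where

$$V=\int_{\prod_k[0,Q_k]}\ \prod_{k=1}^{n-1}\big(1-\mathbb 1\{u_k>u_{k+1}\}\big)\,d\mathbf u .$$

Expand the product. Each term corresponds to a partition of $\{1,\dots,n\}$ into intervals $\{r,\dots,s\}$, and requires $u_r>\dots>u_s$ on each interval. Because the levels are nondecreasing, the bound $u_r\le Q_r$ implies the other upper bounds on that interval. The interval thus contributes the sign $(-1)^{s-r}$ and the volume $Q_r^{\,s-r+1}/(s-r+1)!=\Delta_{rs}$. Hence

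$$V=\sum_{\text{interval partitions}}\ \prod_{\{r,\dots,s\}}(-1)^{s-r}\Delta_{rs}.$$

This is the permutation expansion of $\det\Delta$. Indeed, a permutation $\sigma$ contributes only if $\sigma(r)\ge r-1$ for all $r$. A cycle of such a permutation can descend only one step at a time and cannot revisit an index, so it has the form $r\to s\to s-1\to\dots\to r$. Since the subdiagonal entries of $\Delta$ equal $1$, this cycle contributes $(-1)^{s-r}\Delta_{rs}$. □

## References

Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research, 52*(1), 35–53.

Brualdi, R. A., & Dahl, G. (2021). Diagonal sums of doubly stochastic matrices. arXiv:2101.04143.

Egerváry, J. (1931). Mátrixok kombinatorius tulajdonságairól. *Matematikai és Fizikai Lapok, 38*, 16–28.

Hedrick, M. B. (1976). Nonnegative matrices each of whose positive diagonals has the same sum. *Proceedings of the American Mathematical Society, 59*, 399–403.

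Kuhn, H. W. (1955). The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly, 2*, 83–97.

Li, X., & Lin, T. (2019). On clearing prices in matching markets: A simple characterization without duality. arXiv:1912.00786.

Lovász, L. (1975). Three short proofs in graph theory. *Journal of Combinatorial Theory, Series B, 19*, 269–271.

Pitman, E. J. G. (1972). Simple proofs of Steck's determinantal expressions for probabilities in the Kolmogorov and Smirnov tests. *Bulletin of the Australian Mathematical Society, 7*, 227–232.

Stanley, R. P. (2012). *Enumerative combinatorics* (Vol. 1, 2nd ed.). Cambridge University Press.

Steck, G. P. (1971). Rectangle probabilities for uniform order statistics and the probability that the empirical distribution function lies between two distribution functions. *The Annals of Mathematical Statistics, 42*(1), 1–11.

Zhang, P., & Gupta, D. (2023). Robust optimization with order statistic uncertainty set. *European Journal of Operational Research*. https://doi.org/10.1016/j.ejor.2023.05.024
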